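# A short proof of the self-normalized Cramér-type large deviation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent random variables with zero means and finite positive variances, Jing, Shao and Wang (2003) proved that the tail of the self-normalized sum $S_n/V_n$ equals $(1-\Phi(x))e^{O(1)\Delta_{n,x}}$, where $\Delta_{n,x}$ is a truncated Lyapunov ratio. They assumed that $\Delta_{n,x}$ is at most a small absolute multiple of $(1+x)^2$ and that $x^2\max_iEX_i^2\le\sum_iEX_i^2$. We give a short proof that does not need the second assumption. It uses one change of measure, the classical Berry–Esseen inequality and Harris's inequality, and it treats all admissible $x\ge0$ at once. The nonlinear part of the statistic is controlled by dividing the sample into two blocks and conditioning on each in turn.

*AMS subject classifications.* Primary 60F10; secondary 60F05, 60G50.

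*Key words and phrases.* Self-normalized sum, moderate deviation, conjugate measure, Berry–Esseen inequality, Harris inequality.

## 1. Introduction

Consider independent random variables $X_1,\dots,X_n$ with $EX_i=0$ and $0<EX_i^2<\infty$, and write

$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad B_n^2=\sum_{i=1}^nEX_i^2 .$$

Cramér's estimate of the relative error in the normal approximation to $P(S_n\ge xB_n)$ requires exponential moments [see Petrov (1975), Chapter VIII]. Much less is required when $B_n$ is replaced by $V_n$. Shao (1999) showed that, for identically distributed summands with a finite third moment, $P(S_n\ge xV_n)\sim1-\Phi(x)$ in the range $0\le x\le o(n^{1/6})$. The general result is Theorem 2.1 of Jing, Shao and Wang (2003). For $x\ge0$, put

$$\Delta_{n,x}=\frac{(1+x)^2}{B_n^2}\sum_{i=1}^nEX_i^2I_{\{|X_i|>B_n/(1+x)\}}+\frac{(1+x)^3}{B_n^3}\sum_{i=1}^nE|X_i|^3I_{\{|X_i|\le B_n/(1+x)\}} .$$

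Their theorem states that, for an absolute constant $A$,

$$P(S_n\ge xV_n)=(1-\Phi(x))e^{O(1)\Delta_{n,x}},\qquad |O(1)|\le A, \tag{1.1}$$

provided that $\Delta_{n,x}\le(1+x)^2/A$ and

$$x^2\max_{1\le i\le n}EX_i^2\le B_n^2 . \tag{1.2}$$

In their Remark 2.2 they ask whether (1.2) can be dropped.

The known proofs begin by replacing $V_n$ with its tangent approximation $(V_n^2+B_n^2)/(2B_n)$. This produces a sum of independent random variables, to which the conjugate method applies. The difficulty is the quadratic error of the approximation, which depends on the same variables as the sum. Jing, Shao and Wang treat it by a long analysis of characteristic functions, and for $x\le2$ they appeal to the self-normalized Berry–Esseen theorem of Bentkus, Bloznelis and Götze (1996).

The shortest proof of the full theorem known to us is that of Shao and Zhou (2016), which also covers other Studentized statistics. It rests on a randomized concentration inequality, related to that of Chen and Shao (2007) and proved by Stein's method. It also needs a separate estimate for the event that $V_n$ is not close to $B_n$, a separate theorem for $x\le1$, and a bound on the individual summands in place of (1.2). Refinements of (1.1) are due to Wang (2011), who also simplified the original method, to Sang and Ge (2017), and to Gao, Shao and Shi (2022). Liu, Shao, Shi and Xu (2026) recently used the theorem of Shao and Zhou to treat maxima of partial sums in the identically distributed case.

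The purpose of this paper is to prove (1.1), without (1.2), by an elementary argument. The main observation is that the quadratic error is the square of a sum. If the sample is divided into two blocks, this sum becomes $R_1+R_2$, and

$$(R_1+R_2)^2\le4\max(R_1^2,R_2^2).$$

Each of $R_1^2$ and $R_2^2$ is independent of the opposite block. After conditioning, we need only the probability that a sum of independent variables falls in a fixed interval, and the ordinary Berry–Esseen inequality provides it.

Two further devices remove the case distinctions. First, we replace each large observation by a constant, so that all summands are bounded. The resulting error has exponential moments, and atypical values of $V_n$ need no separate treatment. Second, we choose this constant so that the two events needed for the lower bound are positively correlated.

Several ingredients are borrowed. The tangent approximation and the associated conjugate measure come from Shao (1999) and Jing, Shao and Wang (2003). Our way of deleting large observations is the many-term form of inequality (5.7) of the latter paper; a version for maxima is Lemma 4.2 of Liu, Shao, Shi and Xu (2026). Splitting a sample to make a remainder independent of some of the summands is familiar from work on $U$-statistics [Callaert and Janssen (1978)]. A randomized splitting also occurs in Lemma 10.3 of Jing, Shao and Wang (2003). In both places it serves to estimate characteristic functions, and we have not seen the direct two-block argument used for this problem.

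Section 2 states the results. Section 3 reduces them to three propositions. Section 4 contains the lemmas on the conjugate measure, and the propositions are proved in Sections 5–7.

## 2. Main results

The assumptions of Section 1 on $X_1,\dots,X_n$ are in force throughout.

**THEOREM 2.1.** *There is an absolute constant $A>1$ with the following property. If $x\ge0$ and*

$$\Delta_{n,x}\le(1+x)^2/A, \tag{2.1}$$

*then both of the ratios*

$$\frac{P(S_n\ge xV_n)}{1-\Phi(x)}\qquad\text{and}\qquad\frac{P(S_n\le-xV_n)}{\Phi(-x)} \tag{2.2}$$

*lie between $e^{-A\Delta_{n,x}}$ and $e^{A\Delta_{n,x}}$.*

The form most often applied, Theorem 2.3 of Jing, Shao and Wang (2003), is a consequence.

**COROLLARY 2.1.** *Let $2<p\le3$, suppose that $E|X_i|^p<\infty$ for all $i$, and put $d=B_n/(\sum_iE|X_i|^p)^{1/p}$. For $0\le x\le d$, both ratios in (2.2) equal $1+O(1)((1+x)/d)^p$, where $O(1)$ is bounded by an absolute constant.*

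**REMARK 2.1.** Condition (2.1) does not imply (1.2). Let the $X_i$ be symmetric, with $|X_1|=n^{1/4}$ and $|X_i|=1$ for $i\ge2$, and take $x=n^{1/3}$. Then $\Delta_{n,x}=O(n^{1/2})=o(x^2)$, whereas $x^2EX_1^2/B_n^2\to\infty$.

**REMARK 2.2.** Apart from elementary inequalities, we use only the following two classical results.

(a) *The Berry–Esseen inequality* [Petrov (1975), Chapter V]. Let $\eta_i$ be finitely many independent random variables with zero means and $s^2=\sum E\eta_i^2>0$, and let $Z$ be standard normal. Then, for an absolute constant $C$ and every interval $H$,

$$\Big|P\Big(s^{-1}\sum\eta_i\in H\Big)-P(Z\in H)\Big|\le Cs^{-3}\sum E|\eta_i|^3 .$$

(b) *Harris's inequality* [Harris (1960); Esary, Proschan and Walkup (1967)]. If $T_1,\dots,T_n$ are independent real random variables and the indicators of two events $E_1,E_2$ are coordinatewise nondecreasing functions of $(T_1,\dots,T_n)$, then $P(E_1\cap E_2)\ge P(E_1)P(E_2)$.

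## 3. Proof of the main results

From now on, $C$ denotes a positive absolute constant that may change from one occurrence to the next, and $O(u)$ denotes a quantity of modulus at most $Cu$. Fix $x\ge0$ and put

$$a=1+x,\qquad\rho=x/a,\qquad\xi_i=aX_i/B_n,\qquad I_i=I_{\{|\xi_i|>1\}},\qquad\bar\xi_i=\xi_i(1-I_i),$$

$$\delta_i=E\xi_i^2I_i+E|\bar\xi_i|^3,\qquad\Delta=\sum_{i=1}^n\delta_i .$$

Then $0\le\rho<1$, $\sum E\xi_i^2=a^2$ and $\Delta=\Delta_{n,x}>0$. We assume throughout that

$$\Delta\le\varepsilon a^2, \tag{3.1}$$

where $\varepsilon>0$ is a sufficiently small absolute constant.

The linear statistic that replaces $S_n/V_n$, and the level at which we study it, are

$$W=\frac{ax}2+\sum_{i=1}^nY_i,\qquad Y_i=\bar\xi_i-\frac\rho2\bar\xi_i^2-2I_i,\qquad m=ax+2\Delta .$$

Note that $|Y_i|\le2$. The errors are expressed in terms of

$$N=\sum_{i=1}^nI_i,\qquad L=\sum_{i=1}^n\xi_i^2I_i,\qquad R=\sum_{i=1}^n(\bar\xi_i^2-E\xi_i^2),\qquad\psi(u)=\min(|u|,u^2).$$

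The first proposition is deterministic.

**PROPOSITION 3.1.** *We have*

$$\{W\ge ax+L\}\subset\{S_n\ge xV_n\}\subset\{N>x^2\}\cup\{W\ge ax-5N-\psi(R)\}.$$

The second is Cramér's estimate for the sum $W$ of bounded variables.

**PROPOSITION 3.2.** *Under (3.1), $P(W\ge m)=(1-\Phi(x))e^{O(\Delta)}$.*

The third shows that the errors in the upper bound are negligible.

**PROPOSITION 3.3.** *Under (3.1),*

$$P(N>x^2)+P\big(ax-5N-\psi(R)\le W<m\big)\le(1-\Phi(x))(e^{C\Delta}-1).$$

We shall absorb constant factors by Bernoulli's inequality,

$$c(e^u-1)\le e^{cu}-1\qquad(c\ge1,\ u\ge0). \tag{3.2}$$

**PROOF OF THEOREM 2.1.** Replacing $X_i$ by $-X_i$ exchanges the two ratios, so we consider only the first. The three propositions and (3.2) give

$$P(S_n\ge xV_n)\le(1-\Phi(x))(2e^{C\Delta}-1)\le(1-\Phi(x))e^{2C\Delta}.$$

For the lower bound, let $T_i=Y_i-\xi_i^2I_i$. Since $Y_i\ge-2$, with equality when $I_i=1$, we have

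$$Y_i=\max(T_i,-2),\qquad\xi_i^2I_i=\max(-2-T_i,0).$$

Thus $\{W\ge m\}$ and $\{L\le2\Delta\}$ are both increasing events in the independent variables $T_1,\dots,T_n$. By Proposition 3.1 and Harris's inequality,

$$P(S_n\ge xV_n)\ge P(W\ge m,\ L\le2\Delta)\ge P(W\ge m)\,P(L\le2\Delta).$$

Now $EL\le\Delta$ and $P(L>0)\le EN\le\Delta$. Hence

$$P(L\le2\Delta)\ge1-\min(1/2,\Delta)\ge e^{-2\Delta},$$

and Proposition 3.2 gives $P(S_n\ge xV_n)\ge(1-\Phi(x))e^{-C\Delta}$. It remains to take $A$ larger than $1$, than $1/\varepsilon$ and than the constants in these two bounds. $\square$

**PROOF OF COROLLARY 2.1.** Put $\gamma=(a/d)^p$. Since $\min(u^2,|u|^3)\le|u|^p$, we have $\Delta\le\gamma$. If $\gamma\le8$ and (2.1) holds, Theorem 2.1 applies, and $e^{A\gamma}-1\le C\gamma$.

If $\gamma\le8$ and (2.1) fails, then $a^2<8A$ and $\gamma>1/A$. If $\gamma>8$, then $1+x>2d\ge2x$, so $x<1$. In these two cases $x\le C$ and $\gamma\ge1/C$, and the assertion is trivial. $\square$

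## 4. Preliminary lemmas

Since $E\bar\xi_i=-E\xi_iI_i$, each of the quantities

$$|E\bar\xi_i|,\qquad EI_i,\qquad E\xi_i^2-E\bar\xi_i^2,\qquad E|\bar\xi_i|^3,\qquad E\bar\xi_i^4 \tag{4.1}$$

is at most $\delta_i$. Also $E|Y_i|^3\le8\delta_i$.

For $0\le t\le2$, let $K(t)=\ln Ee^{tW}$ and define the conjugate measure by $dP_t=e^{tW-K(t)}\,dP$. Under $P_t$ the $\xi_i$ remain independent. The new law of $\xi_i$ has density $e^{tY_i}/Ee^{tY_i}\le e^8$ with respect to the old one. In particular,

$$E_t|Y_i|^3\le C\delta_i,\qquad E_t|Y_i-E_tY_i|^3\le C\delta_i . \tag{4.2}$$

**LEMMA 4.1.** *There is a $\lambda\in[0,2]$ such that $E_\lambda W=m$. With $\sigma^2=\operatorname{Var}_\lambda(W)$, we have*

$$K(\lambda)-\lambda m=-\frac{x^2}2+O(\Delta),\qquad\lambda\sigma=x+O(\Delta/a),\qquad\frac{a^2}2\le\sigma^2\le2a^2 . \tag{4.3}$$

**PROOF.** Since $ax=\rho\sum E\xi_i^2$, the bounds (4.1) give

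$$K'(0)=EW=\sum_{i=1}^n\Big(E\bar\xi_i+\frac\rho2E\xi_i^2I_i-2EI_i\Big)\in[-3\Delta,2\Delta].$$

They also give

$$EY_i^2=E\Big(\bar\xi_i^2-\rho\bar\xi_i^3+\frac{\rho^2}4\bar\xi_i^4+4I_i\Big)=E\xi_i^2+O(\delta_i).$$

Moreover $(EY_i)^2=O(\delta_i)$, because $(E\bar\xi_i)^2\le|E\bar\xi_i|$, $(E\bar\xi_i^2)^2\le E\bar\xi_i^4$ and $(EI_i)^2\le EI_i$. Hence $K''(0)=a^2+O(\Delta)$. By (4.2), $K'''(t)=\sum E_t(Y_i-E_tY_i)^3=O(\Delta)$ on $[0,2]$. Integrating, we obtain on this interval

$$K''(t)=a^2+O(\Delta),\qquad K'(t)=a^2t+O(\Delta),\qquad K(t)=\frac{a^2t^2}2+O(\Delta). \tag{4.4}$$

We have $K'(0)\le2\Delta\le m$. By (3.1) and (4.4), $K'(2)\ge a^2+2\Delta\ge m$. Therefore $E_\lambda W=K'(\lambda)=m$ for some $\lambda\in[0,2]$.

For this $\lambda$, (4.4) gives $a\lambda=x+O(\Delta/a)$. Since $a\lambda+x\le3a$, it follows that $a^2\lambda^2=x^2+O(\Delta)$, and so

$$K(\lambda)-\lambda K'(\lambda)=-\frac{a^2\lambda^2}2+O(\Delta)=-\frac{x^2}2+O(\Delta).$$

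Finally, $\sigma^2=K''(\lambda)=a^2+O(\Delta)$, whence $\sigma=a+O(\Delta/a)$. Together with (3.1), this gives the other two assertions. $\square$

We fix this $\lambda$ and write $\tilde P$ and $\tilde E$ for $P_\lambda$ and $E_\lambda$.

**LEMMA 4.2.** *The set $\{1,\dots,n\}$ can be partitioned into two blocks $J_1,J_2$ such that, for $j=1,2$ and every interval $H$ of length $|H|$,*

$$\tilde P\Big(\sum_{i\in J_j}Y_i\in H\Big)\le\frac Ca\,(|H|+\Delta).$$

**PROOF.** Let $s_i^2=\operatorname{Var}_\lambda(Y_i)$. By (4.2) and (3.1), $s_i^3\le C\Delta\le C\varepsilon a^3$, so $s_i^2\le a^2/8$. Also $\sum s_i^2=\sigma^2\ge a^2/2$.

Let $k$ be the least index with $s_1^2+\dots+s_k^2\ge a^2/8$. This partial sum is at most $a^2/4$. Hence the sums of the $Y_i$ over $J_1=\{1,\dots,k\}$ and over $J_2=\{k+1,\dots,n\}$ both have variance at least $a^2/8$ under $\tilde P$. By the Berry–Esseen inequality and (4.2), the probability in question is at most $C|H|/a+C\Delta/a^3$. $\square$

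For $J\subset\{1,\dots,n\}$, put $N_J=\sum_{i\in J}I_i$ and $R_J=\sum_{i\in J}(\bar\xi_i^2-E\xi_i^2)$.

**LEMMA 4.3.** *If $G=N_J$ or $G=R_J$, then $\tilde Ee^{42\psi(G)}\le e^{C\Delta}$.*

**PROOF.** Write $G=\sum_{i\in J}(\zeta_i-b_i)$, where $(\zeta_i,b_i)=(I_i,0)$ or $(\zeta_i,b_i)=(\bar\xi_i^2,E\xi_i^2)$. In both cases, (4.1) and the bound on the density show that

$$0\le\zeta_i\le1,\qquad|E\zeta_i-b_i|\le\delta_i,\qquad E_t\zeta_i^{3/2}\le C\delta_i\quad(0\le t\le2).$$

By Hölder's inequality and (4.2),

$$\Big|\frac d{dt}E_t\zeta_i\Big|=\big|E_t\zeta_i(Y_i-E_tY_i)\big|\le C\delta_i ,$$

so $\tilde E\zeta_i=b_i+O(\delta_i)$. For $s=\pm42$ we have $e^{s\zeta_i}\le1+s\zeta_i+C\zeta_i^{3/2}$, and therefore $\tilde Ee^{s\zeta_i}\le\exp(sb_i+C\delta_i)$. By independence,

$$\tilde E\cosh(42G)\le e^{C\Delta}.$$

Considering $|u|\le1$ and $|u|>1$ separately, we see that $e^{42\psi(u)}-1\le C(\cosh(42u)-1)$ for all real $u$. The lemma now follows from (3.2). $\square$

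## 5. Proof of Proposition 3.1

Put $\bar S=\sum\bar\xi_i$, $\bar v=(\sum\bar\xi_i^2)^{1/2}$ and $v=(\sum\xi_i^2)^{1/2}$. The event $\{S_n\ge xV_n\}$ is the same as $\{\sum\xi_i\ge xv\}$, and

$$\bar v^2=a^2+R,\qquad v^2=a^2+R+L,\qquad W=\bar S-\frac\rho2R-2N .$$

Both inclusions rest on the identity

$$xu=ax+\frac\rho2(u^2-a^2)-\frac\rho2(u-a)^2 . \tag{5.1}$$

Taking $u=v$ gives $xv\le ax+\rho R/2+L/2$. Since $|\xi_i|\le(1+\xi_i^2)/2$, we also have $\sum\xi_i\ge\bar S-(N+L)/2$. Hence

$$\sum\xi_i-xv\ge W-ax-L,$$

which proves the first inclusion.

For the second, suppose that $\sum\xi_i\ge xv$ and $N\le x^2$. Two applications of the Cauchy–Schwarz inequality give

$$\bar S+\sqrt{NL}\ge\sum\xi_i\ge xv\ge\sqrt{x^2-N}\,\bar v+\sqrt{NL}.$$

Thus $\bar S\ge x\bar v-h\bar v$, where $h=x-\sqrt{x^2-N}\in[0,x]$. From $N=h(2x-h)$ we get $h^2\le hx\le N$. Since $N$ is an integer, also $h\le\sqrt N\le N$. With $w=\bar v-a$, it follows that

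$$h\bar v=h+hx+hw\le2N+\frac{N+w^2}2 .$$

Taking $u=\bar v$ in (5.1), we conclude that

$$W\ge x\bar v-h\bar v-\frac\rho2R-2N=ax-\frac\rho2w^2-h\bar v-2N\ge ax-5N-w^2 .$$

Finally, $|R|=|w|(\bar v+a)\ge|w|\max(|w|,1)$, so $w^2\le\psi(R)$. $\square$

## 6. Proof of Proposition 3.2

For $z\ge0$ and $Z$ standard normal, let

$$\Psi(z)=Ee^{-zZ}I_{\{Z\ge0\}}=e^{z^2/2}(1-\Phi(z)).$$

The standard Mills ratio bounds $z\le\Phi'(z)/(1-\Phi(z))\le1+z$ give

$$\Psi(z)\ge\frac1{\sqrt{2\pi}\,(1+z)},\qquad|(\ln\Psi)'(z)|\le1 . \tag{6.1}$$

Under $\tilde P$, the variable $U=(W-m)/\sigma$ is a standardized sum of independent variables. By (4.3),

$$P(W\ge m)=e^{-x^2/2+O(\Delta)}\,\tilde Ee^{-\lambda\sigma U}I_{\{U\ge0\}} . \tag{6.2}$$

The last expectation equals $\int_0^1\tilde P(U\in H_s)\,ds$, where $H_s=\{u\ge0:e^{-\lambda\sigma u}>s\}$ is an interval. The Berry–Esseen inequality, (4.2) and (4.3) therefore give

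$$\tilde Ee^{-\lambda\sigma U}I_{\{U\ge0\}}=\Psi(\lambda\sigma)+O(\Delta/a^3)=\Psi(\lambda\sigma)\big(1+O(\Delta/a^2)\big).$$

In the second step we used (6.1) and $\lambda\sigma\le3a$.

By (3.1), the factor $1+O(\Delta/a^2)$ is at least $1/2$, so it is of the form $e^{O(\Delta)}$. By (6.1) and (4.3), $\Psi(\lambda\sigma)=\Psi(x)e^{O(\Delta)}$. Substituting in (6.2) and using $e^{-x^2/2}\Psi(x)=1-\Phi(x)$ completes the proof. $\square$

## 7. Proof of Proposition 3.3

By (6.1), $a^{-1}e^{-x^2/2}\le\sqrt{2\pi}\,(1-\Phi(x))$. In view of (3.2), it suffices to bound each of the two probabilities by

$$Ca^{-1}e^{-x^2/2}(e^{C\Delta}-1). \tag{7.1}$$

If $N>x^2$, then $N\ge1$, and so $e^{2N}-1\ge e^N\ge e^{x^2}$. Also

$$Ee^{2N}=\prod_{i=1}^n\big(1+(e^2-1)EI_i\big)\le e^{7\Delta}.$$

Markov's inequality gives $P(N>x^2)\le e^{-x^2}(e^{7\Delta}-1)$, which is bounded by (7.1).

For the second probability, take the blocks $J_1,J_2$ of Lemma 4.2, and let $G$ range over the four variables $N_{J_1},N_{J_2},R_{J_1},R_{J_2}$. We have $N_J=\psi(N_J)$, since $N_J$ is a nonnegative integer. Moreover, $\psi(u)$ increases with $|u|$ and $\psi(2u)\le4\psi(u)$. Hence

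$$5N+\psi(R)\le10\max_j\psi(N_{J_j})+4\max_j\psi(R_{J_j})\le14\max_G\psi(G).$$

The event $\{ax-5N-\psi(R)\le W<m\}$ is therefore covered by the four events

$$\{m-D\le W<m\},\qquad D=2\Delta+14\psi(G).$$

Fix one of them. Its width $D$ depends on the variables of only one block, say $J_1$. Conditionally on these variables, the event requires $\sum_{i\in J_2}Y_i$ to lie in a fixed interval of length $D$. By Lemma 4.2, and because $\Delta\le D$,

$$\tilde P\big(m-D\le W<m\mid\xi_i,\ i\in J_1\big)\le CD/a .$$

On this event $e^{\lambda(m-W)}\le e^{2D}$. Using (4.3), the inequality $De^{2D}\le e^{3D}-1$ and Lemma 4.3, we obtain

$$\begin{aligned}
P(m-D\le W<m)&=e^{K(\lambda)-\lambda m}\,\tilde Ee^{\lambda(m-W)}I_{\{m-D\le W<m\}}\\
&\le Ca^{-1}e^{-x^2/2+C\Delta}\,\tilde EDe^{2D}\\
&\le Ca^{-1}e^{-x^2/2+C\Delta}\big(e^{6\Delta}\tilde Ee^{42\psi(G)}-1\big)\\
&\le Ca^{-1}e^{-x^2/2}\,e^{C\Delta}(e^{C\Delta}-1).
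\end{aligned}$$

Since $e^u(e^u-1)\le e^{2u}-1$ for $u\ge0$, this is bounded by (7.1). Summing over the four choices of $G$ completes the proof. $\square$
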